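# A full-Newton step algorithm with near-optimal iteration complexity for monotone inclusions given by variable-metric resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a randomized primal-dual path-following algorithm for the inclusion $0\in F(x)+G(x)$. Here $F$ and $G$ are arbitrary maximal monotone operators on $\mathbf R^n$, accessed separately through their resolvents in metrics chosen by the algorithm. Given a bound $R$ on the norm of a primal-dual solution, the algorithm reaches residual $\epsilon$ in $O(\sqrt n\log\frac{2R}{\epsilon})$ iterations. No smoothness, strict feasibility, error bound or barrier is required. An iteration evaluates $\tilde O(n^2)$ resolvents of $F$ in parallel and one resolvent of $G$. For linearly constrained convex optimization, these are proximal steps and one linear system. We also prove that the bound is optimal, up to a factor $O(\log^{3/2}n)$, among randomized methods that evaluate polynomially many resolvents per iteration. This holds whenever $\log(R/\epsilon)$ lies between $15\log n$ and a fixed power of $n$.

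**Keywords** Linearly constrained convex optimization · Monotone inclusions · Short-step primal-dual algorithms · Operator splitting · Complexity of algorithms

**Mathematics Subject Classification** 90C25 · 90C51 · 47H05 · 90C60

## 1 Introduction

We study the linearly constrained convex optimization (LCCO) problem

$$(P)\qquad \min\ f(x)=f_1(x_1)+\dots+f_N(x_N)\quad\text{s.t.}\quad Ax=b,$$

where $x=(x_1,\dots,x_N)\in\mathbf R^n$ and the $f_i$ are closed proper convex functions of blocks of any size. More generally, we study the monotone inclusion

$$(MI)\qquad \text{find }(x,z)\ \text{ such that }\ z\in F(x),\quad -z\in G(x).$$

The optimality conditions of $(P)$ have this form, with $F=\partial f$ and $G$ the normal cone of $\{x:Ax=b\}$. A constraint $x\ge0$ is included by duplicating $x$ and adding indicator functions of half-lines. Problem $(MI)$ also covers convex-concave saddle point problems, monotone complementarity problems and monotone variational inequalities.

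Achache and Goutali [1] sought to extend the $O(\sqrt n\log\frac n\epsilon)$ bound of linear optimization to every twice differentiable convex objective. Their analysis uses convexity only through a monotonicity inequality, $d_x^Td_z\ge0$. However, their step need not preserve the dual equation $A^Ty+z=\nabla f(x)$ unless $\nabla f$ is affine, so the quantity that they reduce need not be a duality gap. This raises the question whether monotonicity alone can give the interior-point rate.

The known interior-point bounds use more structure, such as a scaled Lipschitz condition [16] or compatibility with a self-concordant barrier [13]. For convex minimization, the universal barrier [13] supplies this structure in principle, but its evaluation is a volume computation. We know of no counterpart for arbitrary monotone operators. Smoothing Newton methods [6, 17] apply widely, and a square-root bound for one of them was recently obtained on symmetric cones [8]. For smooth convex problems without self-concordance, the interior-point method of [9] takes $O(\epsilon^{-2/3})$ regularized Newton steps.

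Among general methods, splitting algorithms such as that of Douglas and Rachford [10] have worst-case bounds polynomial in $1/\epsilon$. Cutting-plane methods [11] are logarithmic in $1/\epsilon$, but their iteration bounds are at least linear in $n$. For Lipschitz convex minimization with parallel subgradient queries, which form a weaker oracle than ours, Bubeck et al. [5] obtain $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds.

We show that monotonicity suffices when variable-metric resolvents are available, even if the orthant is also replaced by an arbitrary maximal monotone operator. Theorem 3.1 gives the bound $O(\sqrt n\log\frac{2R}\epsilon)$ with an absolute constant. Theorem 4.1 gives a nearly matching lower bound for polynomial batch sizes, in the accuracy range stated above. Both theorems count rounds of resolvent evaluations. The cost of computing a resolvent is not counted.

The algorithm perturbs a resolvent by Gaussian noise and fits an affine map to the answers. This map gives both the Newton system and the covariance of the next perturbation. The ingredients have precedents. The coordinates are those of Minty (see [4]), smoothing a projection by convolution appears in [6, 17], and the metric update resembles those of expectation consistent inference [15] and vector approximate message passing [18]. The new point is that the combined update reduces the proximity to the central path by a factor independent of the dimension and of the operators.

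Section 2 describes the algorithm, and Section 3 proves its complexity bound. Section 4 contains the lower bound, and Section 5 concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. A matrix $B$, not necessarily symmetric, is *positive definite* if $v^TBv>0$ for $v\ne0$. The vector $g$ is standard Gaussian in $\mathbf R^n$, and $\|\phi\|_{L^2}^2=\mathbb E\|\phi(g)\|^2$. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

## 2 The generic primal-dual algorithm for monotone inclusions

We work under three assumptions.

**Assumption 1** The operators $F=F_1\times\dots\times F_N$ and $G$ are maximal monotone on $\mathbf R^n$. The case $N=1$ is allowed.

**Assumption 2** Problem $(MI)$ has a solution with $\|(x^*,z^*)\|\le R$, where $R>0$ is known.

**Assumption 3** Given a positive definite matrix $B$ and a vector $p$, an oracle returns the solution $X$ of $p\in BX+F_i(X)$. A similar oracle is available for $G$.

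This solution exists and is unique by Minty's theorem [4], and we call it a *resolvent*. The operator $F$ will be queried only with block diagonal matrices, so its blocks are handled independently.

A pair $(x,z)$ is an *$\epsilon$-solution* if $(x,z)$ is within distance $\epsilon$ of the graph of $F$, and $(x,-z)$ is within distance $\epsilon$ of the graph of $G$.

### 2.1 The scaling and the central path

A *state* is a quadruple $(x,z,H,t)$ such that $-z\in G(x)$, the matrix $H$ is block diagonal and positive definite, and $0<t\le1$. We put

$$S=\tfrac12(H+H^T),\qquad \mu=\frac{tR^2}{n}.$$

The *scaled coordinates* of a pair $(x',z')$ are

$$a=\frac{S^{-1/2}\big(H^T(x'-x)+(z'-z)\big)}{2\sqrt\mu},\qquad w=\frac{S^{-1/2}\big(H(x'-x)-(z'-z)\big)}{2\sqrt\mu}.\tag{1}$$

Equivalently,

$$x'=x+\sqrt\mu\,S^{-1/2}(a+w),\qquad z'=z+\sqrt\mu\,\big(HS^{-1/2}a-H^TS^{-1/2}w\big).\tag{2}$$

For the difference of two pairs, the inner product of $\Delta a+\Delta w$ and $\Delta a-\Delta w$ gives

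$$\mu\big(\|\Delta a\|^2-\|\Delta w\|^2\big)=\Delta x'^T\Delta z'.\tag{3}$$

To obtain a known starting point, we deform the graph of $F$ into

$$\Gamma_t=\{(X+tZ,\ Z+tX):\ Z\in F(X)\}.$$

For each $a$, exactly one pair $U(a)=(X,Z)$ in the graph of $F$ gives a point of $\Gamma_t$ with first scaled coordinate $a$. Indeed, this condition is the resolvent equation $BX+Z=p$ with

$$B=(I+tH^T)^{-1}(H^T+tI),\qquad p=(I+tH^T)^{-1}\big(H^Tx+z+2\sqrt\mu\,S^{1/2}a\big).\tag{4}$$

The matrix $B$ is positive definite, since its quadratic form at $(I+tH^T)v$ equals $(1+t^2)v^TSv+t\|v\|^2+t\|H^Tv\|^2$.

In scaled coordinates, $\Gamma_t$ is therefore a graph $w=C(a)$. One resolvent of $F$ evaluates $C$, and $C$ acts separately on the blocks. For two points of $\Gamma_t$, the inequality $\Delta X^T\Delta Z\ge0$ gives

$$\Delta x'^T\Delta z'=(1+t^2)\Delta X^T\Delta Z+t\|\Delta U\|^2\ \ge\ t\max\big\{\|\Delta U\|^2,\|\Delta x'\|^2,\|\Delta z'\|^2\big\}.\tag{5}$$

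By (3) and (5), the map $C$ is nonexpansive. Its best affine approximation in $L^2$ is $r+Jg$, where

$$r=\mathbb E\,C(g),\qquad J=\mathbb E\big[C(g)g^T\big].$$

We call the state *central* if $r=0$ and $J=0$.

This extends the usual notion. Let $F$ be the normal cone of a half-line, and omit the deformation. Then $C(a)=|a+a_0|-w_0$ for constants $a_0,w_0$, and centrality means $a_0=0$ and $w_0=\sqrt{2/\pi}$. In terms of the dual slack $s=-z$, these conditions give $H=s/x$ and $xs=2\mu/\pi$, which are the primal-dual scaling and the centering equation.

### 2.2 The Newton step and the proximity measure

For a square integrable map $\phi:\mathbf R^n\to\mathbf R^n$, define the seminorm $[\phi]$ by

$$[\phi]^2=\tfrac32\|\mathbb E\,\phi(g)\|^2+\big\|\mathbb E[\phi(g)g^T]\big\|_F^2 .$$

Bessel's inequality gives

$$[\phi]^2\le\|\phi\|_{L^2}^2+\tfrac12\|\mathbb E\,\phi\|^2\le\tfrac32\|\phi\|_{L^2}^2.\tag{6}$$

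The *proximity* of a state is

$$\delta=[C]=\sqrt{\tfrac32\|r\|^2+\|J\|_F^2}.$$

We fix the threshold and the update parameter as

$$\beta=\frac1{500},\qquad\theta=\frac{\beta}{100\sqrt n}.$$

By sampling, the algorithm obtains a vector $u$ and a block diagonal matrix $K$ such that

$$\tfrac32\|u-r\|^2+\|K-J\|_F^2\le(\beta/100)^2.\tag{7}$$

It then replaces the graph of $C$ by the plane $w=u+Ka$. If $\delta\le\beta$, then $\|K\|<1$. By (2), the plane has the equation $z'-\bar z=H_+(x'-\bar x)$, where

$$H_+=H-2S^{1/2}K(I+K)^{-1}S^{1/2},\quad \bar x=x+\sqrt\mu\,S^{-1/2}u,\quad \bar z=z-\sqrt\mu\,H^TS^{-1/2}u.\tag{8}$$

The matrix $H_+$ is block diagonal, and it is positive definite by (3). The *full-Newton step* is the solution of

$$z_+-\bar z=H_+(x_+-\bar x),\qquad -z_+\in G(x_+).\tag{9}$$

This is one resolvent of $G$. For $(P)$, we have $z_+=A^Ty_+$, and (9) is the linear system

$$\begin{pmatrix}H_+&-A^T\\ A&0\end{pmatrix}\begin{pmatrix}x_+\\ y_+\end{pmatrix}=\begin{pmatrix}H_+\bar x-\bar z\\ b\end{pmatrix}.\tag{10}$$

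Thus the fitted matrix $H_+$ takes the place of the Hessian.

### 2.3 Algorithm

> **Input**
> A bound $R$ and an accuracy $0<\epsilon\le R$;
> **begin**
> &emsp;$x:=(I+G)^{-1}(0)$; $z:=x$; $H:=I$; $t:=1$;
> &emsp;**while** $14R\sqrt t>\epsilon$ **do**
> &emsp;&emsp;Evaluate $C$ at independent Gaussian points and form $(u,K)$ as in Lemma 3.7;
> &emsp;&emsp;Compute $H_+$ by (8) and solve (9);
> &emsp;&emsp;$(x,z,H):=(x_+,z_+,H_+)$;
> &emsp;&emsp;$t:=(1-\theta)t$;
> &emsp;**end**
> **end**

**Fig. 1** Algorithm 2.3

The initial state is central. Indeed, every point of $\Gamma_1$ satisfies $x'=z'$, so that $C=0$.

## 3 Analysis of Algorithm 2.3

We begin with two Gaussian estimates. The factor $\frac12$ in the first is the known improvement of the Poincaré inequality for functions without a linear part (see [7]).

**Lemma 3.1** *Let $C$ be any nonexpansive map on $\mathbf R^n$, with $r$, $J$ and $\delta$ defined as above. Then $J=\mathbb E\,C'(g)$, and*

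$$\mathbb E\big[C(g)C(g)^T\big]\preceq\big(\tfrac12+\delta^2\big)I,\tag{11}$$

$$\|\mathbb E\,C(g+v)-r-Jv\|\le\tfrac12\|v\|^2\quad\text{for all }v.\tag{12}$$

*In particular, if $\delta\le\beta$, then*

$$\|\mathbb E\,C(g+v)\|\le2\beta\quad\text{whenever }\|v\|\le2\beta.\tag{13}$$

*Proof* The Jacobian $C'$ exists almost everywhere and has norm at most one. The formula for $J$ is Gaussian integration by parts.

Let $e$ be a unit vector, and let $\psi=e^TC=\sum_k\psi_k$ be the expansion in Hermite polynomials by degree. We have $\sum_kk\|\psi_k\|_{L^2}^2=\mathbb E\|\nabla\psi\|^2\le1$. Hence

$$\mathbb E\,\psi^2\le\|\psi_0\|_{L^2}^2+\tfrac12\|\psi_1\|_{L^2}^2+\tfrac12=(e^Tr)^2+\tfrac12\|J^Te\|^2+\tfrac12,$$

which proves (11).

The function $M(s)=\mathbb E\,C(g+sv)$ satisfies $M'(0)=Jv$ and $M''(s)=\mathbb E[(g^Tv)\,C'(g+sv)v]$. Thus $\|M''(s)\|\le\|v\|^2$, and (12) follows. Finally, (13) holds because $\beta+2\beta^2+2\beta^2\le2\beta$. □

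The next lemma is the main step. It controls the change of the point and the change of the metric together.

**Lemma 3.2** *Suppose that $\delta\le\beta$ and that (7) holds. Then the proximity $\delta_+$ of $(x_+,z_+,H_+,t)$ is at most $0.92\beta$.*

*Proof* Put $s=1.01\beta$, so that $\frac32\|u\|^2+\|K\|_F^2\le s^2$. Let $(a_+,w_+)$ be the old scaled coordinates of $(x_+,z_+)$. Monotonicity of $G$ and (3) give $\|a_+\|\le\|w_+\|$. Since $w_+=u+Ka_+$, it follows that

$$\|a_+\|\le\frac{\|u\|}{1-s}\le s,\qquad\|a_+\|\le\|u\|+s^2.\tag{14}$$

We first describe the new coordinates. Let

$$D=(I-K^TK)^{-1/2},\qquad \tilde D=(I-KK^T)^{-1/2}.$$

Then $KD=\tilde DK$, both $\|D\|$ and $\|\tilde D\|$ are at most $1+s^2$, and $\|D-I\|_F\le s^2$. Define

$$\hat a=D\big(a-a_+-K^T(w-w_+)\big),\qquad \hat w=\tilde D(w-u-Ka).$$

Expanding these expressions gives

$$\|\hat a\|^2-\|\hat w\|^2=\|a-a_+\|^2-\|w-w_+\|^2,\qquad a=a_++D(\hat a+K^T\hat w).\tag{15}$$

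Compare $(\hat a,\hat w)$ with the scaled coordinates of the new state. The two systems have the same origin and represent the same quadratic form (3). Their second coordinates vanish on the same plane, so their first coordinates vanish on its orthogonal complement with respect to this form. Consequently, they differ only by an orthogonal matrix in each coordinate.

Such matrices do not affect the proximity. Hence $\Gamma_t$ is the graph $\hat w=C_+(\hat a)$ of a nonexpansive map with $[C_+]=\delta_+<\infty$. Put

$$W=(D-I)g+DK^TC_+(g),\qquad V=a_++W,\qquad \phi=C(g+V)-C(g).$$

By (15), the point of $\Gamma_t$ with $\hat a=g$ has $a=g+V$. Therefore

$$\tilde D^{-1}C_+(g)=\big(C(g)-u-Kg\big)+\phi-KV.\tag{16}$$

Applying (11) to $C_+$, we get $\|K^TC_+\|_{L^2}\le\|K\|_F(\frac1{\sqrt2}+\delta_+)$. Hence

$$\|W\|_{L^2}\le\frac{\|K\|_F}{\sqrt2}+2s^2+2s\delta_+,\qquad\|\mathbb EW\|\le2s\delta_+.\tag{17}$$

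Since $C$ is nonexpansive and $W-\mathbb EW$ is orthogonal to the constants,

$$\|\phi\|_{L^2}\le\|V\|_{L^2}\le\sqrt{\|a_+\|^2+\|W\|_{L^2}^2}+\|\mathbb EW\|.$$

For the mean of $\phi$, we insert $C(g+a_+)$ and use (12):

$$\|\mathbb E\,\phi\|\le\|W\|_{L^2}+\|Ja_+\|+\tfrac12\|a_+\|^2\le\|W\|_{L^2}+\tfrac32s^2.$$

Now (6), (14), (17) and the triangle inequality yield

$$\begin{aligned}[\phi]&\le\sqrt{\|a_+\|^2+\tfrac32\|W\|_{L^2}^2}+2s\delta_++\tfrac{3}{2\sqrt2}s^2\\ &\le\sqrt{\|u\|^2+\tfrac34\|K\|_F^2}+5s^2+5s\delta_+\\ &\le\tfrac{\sqrt3}2s+5s^2+5s\delta_+.\end{aligned}$$

Moreover, $\|V\|_{L^2}\le2s(1+\delta_+)$, so $[KV]\le3s^2+s\delta_+$. By (7), the first term on the right of (16) has seminorm at most $\beta/100$. Altogether,

$$\delta_+\le(1+s^2)\Big(\frac\beta{100}+\frac{\sqrt3}2s+8s^2+6s\delta_+\Big)\le0.902\,\beta+0.013\,\delta_+ .$$

This implies $\delta_+\le0.92\beta$. □

To study the update of $t$, we need bounds on the metric and on the sampled points.

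**Lemma 3.3** *If $\delta\le\beta$, then each of $S^{-1/2}$, $HS^{-1/2}$ and $H^TS^{-1/2}$ has norm at most $\frac1{(1-\beta)\sqrt t}$.*

*Proof* By (3) and (5), the vectors $x'$ and $z'$ on $\Gamma_t$ are Lipschitz functions of $a$ with constant $\sqrt{\mu/t}$. Averaging their Jacobians in (2) gives

$$\|S^{-1/2}(I+J)\|\le t^{-1/2},\qquad\|HS^{-1/2}-H^TS^{-1/2}J\|\le t^{-1/2}.$$

With $\Omega=\frac12(H-H^T)$, both $HS^{-1}H^T$ and $H^TS^{-1}H$ equal $S-\Omega S^{-1}\Omega$. Thus $\|HS^{-1/2}\|=\|H^TS^{-1/2}\|$. The lemma follows from $\|J\|\le\beta$. □

**Lemma 3.4** *If $\delta\le\beta$, then $\|U\|_{L^2}\le3R$ and $\|(x,z)\|\le7R$.*

*Proof* Let $U=(X,Z)$ belong to the graph of $F$. Monotonicity and $t\le1$ give

$$\begin{aligned}(X+tZ-x^*)^T(Z+tX-z^*)&\ge t\big(\|U\|^2-R\|U\|\big)+t^2X^TZ\\&\ge t\big(\tfrac14\|U\|^2-R^2\big).\end{aligned}\tag{18}$$

Let $(a^*,w^*)$ be the scaled coordinates of $(x^*,z^*)$. Monotonicity of $G$ gives $\|a^*\|\le\|w^*\|$. Let $v$ be the projection of $a^*$ onto the ball of radius $2\beta$ about the origin. By (13),

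$$\|v-a^*\|=\max\{\|a^*\|-2\beta,0\}\le\|\mathbb E\,C(g+v)-w^*\|.$$

Take $U=U(g+v)$ in (18). By (3) and Jensen's inequality, the expectation of the left side is

$$\mu\,\mathbb E\big(\|g+v-a^*\|^2-\|C(g+v)-w^*\|^2\big)\le n\mu=tR^2.$$

Hence $\mathbb E\|U(g+v)\|^2\le8R^2$. By (3) and (5), we also have $\|U(g+v)-U(g)\|\le\sqrt{\mu/t}\,\|v\|\le2\beta R$. This proves the first bound.

It follows that the mean of the sampled points of $\Gamma_t$ has norm at most $6R$. Its scaled coordinates are $(0,r)$, so by (2) and Lemma 3.3 it lies within distance $R$ of $(x,z)$. □

We can now bound the effect of reducing $t$.

**Lemma 3.5** *If a state has proximity $\delta\le0.92\beta$, then its proximity after the update $t:=(1-\theta)t$ is at most $\beta$.*

*Proof* Let $w=\tilde C(a)$ describe $\Gamma_{(1-\theta)t}$ in the old scaled coordinates. The point associated with $U(g)=(X,Z)$ moves by $-\theta t(Z,X)$. Let $(\Delta a,\Delta w)$ be this displacement in scaled coordinates. Since $\tilde C$ is nonexpansive, (1) and Lemma 3.3 give

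$$\|\tilde C(g)-C(g)\|\le\|\Delta a\|+\|\Delta w\|\le\frac{\theta\sqrt n\,(\|X\|+\|Z\|)}{(1-\beta)R}.$$

By Lemma 3.4, $\|\tilde C-C\|_{L^2}\le4.3\,\theta\sqrt n$.

The map of the updated state is $a\mapsto\tilde C(\lambda a)/\lambda$, where $\lambda=\sqrt{1-\theta}$. We have $\|\tilde C(\lambda g)-\tilde C(g)\|_{L^2}\le\theta\sqrt n$. By (6), the new proximity is at most

$$\frac{\delta+\sqrt{3/2}\cdot5.3\,\theta\sqrt n}{\lambda}\le\frac{0.99\beta}{1-\theta}\le\beta.\qquad\square$$

The following lemma plays the role of the usual bound on the duality gap.

**Lemma 3.6** *Let $\delta\le\beta$ and $t\le\frac12$. Let $U=(X,Z)$ be the point of the graph of $F$ with $X+Z=(x+z)/(1+t)$. Then $\|U-(x,z)\|\le14R\sqrt t$.*

*Proof* Let $a$ be arbitrary, let $v$ be its projection onto the ball of radius $2\beta$, and put $d=\|a-v\|$. By (13),

$$\|C(a)\|\le2\beta+\mathbb E\|a-v-g\|\le2\beta+\sqrt{d^2+n}.$$

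Therefore

$$\|C(a)\|^2\le(2\beta+d)^2+4\beta\sqrt n+n\le\|a\|^2+2n.$$

By (3), every $(x',z')\in\Gamma_t$ satisfies $(x'-x)^T(z'-z)\ge-2tR^2$.

For the point associated with $U$, we have $z'-z=-(x'-x)$. Its distance from $(x,z)$ is thus at most $2R\sqrt t$. Using Lemma 3.4, we obtain

$$\|U-(x,z)\|\le2R\sqrt t+t\|U\|\le2R\sqrt t+7tR+\tfrac12\|U-(x,z)\|.$$

The claim follows because $4\sqrt t+14t\le14\sqrt t$ for $t\le\frac12$. □

It remains to obtain (7) from finitely many resolvents.

**Lemma 3.7** *Let $\delta\le\beta$ and $0<\eta\le\frac12$. A single batch of $O(n^2\log\frac1\eta)$ evaluations of $C$ gives a pair $(u,K)$ that satisfies (7) with probability at least $1-\eta$.*

*Proof* Equip pairs with the norm in (7). The sample $(C(g),C(g)g^T)$ has mean $(r,J)$. Nonexpansiveness gives $\|C(g)\|\le1+\sqrt{\|g\|^2+n}$, so the mean squared norm of the sample is at most

$$\mathbb E\big[(2+2n+2\|g\|^2)(\tfrac32+\|g\|^2)\big]\le19n^2.$$

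By Chebyshev's inequality, an average of $O(n^2)$ samples is within $\beta/300$ of $(r,J)$ with probability at least $\frac34$.

We amplify this as in [12]. Take $O(\log\frac1\eta)$ independent averages. By Hoeffding's inequality, more than half of them have the stated accuracy with probability at least $1-\eta$. In that event, some average is within $2\beta/300$ of more than half of the averages, and any such average satisfies (7). We select one.

Finally, we delete the off-diagonal blocks of its matrix. Since $J$ is block diagonal, this does not increase the error. □

If this selection is impossible, or if $\|K\|\ge1$, the algorithm reports failure.

**Theorem 3.1** *Let Assumptions 1–3 hold, and let $0<\epsilon\le R$ and $0<\eta\le\frac12$. With probability at least $1-\eta$, Algorithm 2.3 returns an $\epsilon$-solution of $(MI)$ satisfying $-z\in G(x)$ after at most*

$$k=\Big\lceil10^5\sqrt n\,\log\frac{14R}\epsilon\Big\rceil$$

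*iterations. Each iteration uses one batch of $O(n^2\log\frac k\eta)$ resolvents of $F$, followed by one resolvent of $G$.*

*Proof* Apply Lemma 3.7 with failure probability $\eta/k$ in each iteration. The initial proximity is zero. By Lemmas 3.2 and 3.5, the inequality $\delta\le\beta$ persists as long as (7) holds. It therefore holds throughout with probability at least $1-\eta$. Since $(1-\theta)^k\le e^{-\theta k}\le(\epsilon/(14R))^2$, the algorithm stops within $k$ iterations. Lemma 3.6 gives the accuracy. □

For convex minimization, symmetric metrics suffice.

**Corollary 3.1** *Suppose that $(P)$ has a feasible point $x^*$ and a multiplier $y^*$ with $A^Ty^*\in\partial f(x^*)$ and $\|(x^*,A^Ty^*)\|\le R$, where $R$ is known. With the probability and iteration bound of Theorem 3.1, one obtains $x,y,X,Z$ such that*

$$Ax=b,\quad Z\in\partial f(X),\quad\|(X,Z)-(x,A^Ty)\|\le\epsilon,\quad|f(X)-f(x^*)|\le16R\epsilon.$$

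*Each iteration consists of system (10) and a batch of independent subproblems. Each subproblem minimizes a single $f_i$ plus a strictly convex quadratic function.*

*Proof* Suppose that $H$ is symmetric. Then so is $B$, and (4) defines subproblems of the stated form. Their solution is $X=\nabla\psi(p)$, where $\psi$ is the conjugate of $X\mapsto f(X)+\frac12X^TBX$. We have

$$X+tZ=(1-t^2)(I+tH)^{-1}\nabla\psi(p)+tp.$$

By (2) and (4), $C$ is therefore a gradient, and $J$ is symmetric. We may replace $K$ by its symmetric part without increasing the error in (7). Then $H_+$ is symmetric, and the argument repeats.

Take $(X,Z)$ from Lemma 3.6, at the cost of one more resolvent, and write $z=A^Ty$. Since $z^T(x-x^*)=0$, Lemma 3.4 gives

$$f(X)-f(x^*)\le(Z-z)^T(X-x^*)+z^T(X-x)\le9R\epsilon+7R\epsilon.$$

Conversely, $f(X)-f(x^*)\ge(A^Ty^*)^T(X-x)\ge-R\epsilon$. □

## 4 A lower bound

We now consider all randomized methods that work in rounds. In each round, a method submits at most $q$ resolvent queries to each of $F$ and $G$. The queries may depend arbitrarily on the answers in earlier rounds, and all other computation is free. An iteration of Algorithm 2.3 takes two rounds.

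The construction combines three known devices: a chain divided between two functions [2, 19], a wall that hides random directions [5], and the nesting of smaller copies of a problem [12]. The parallel model goes back to Nemirovski [14].

Fix $\kappa\ge1$, and let $n$ be sufficiently large in terms of $\kappa$. Put

$$\tau=\sqrt{\frac{(8\kappa+12)\log n}{n}},$$

and let $T=2L+1$ be the largest odd integer with $\tau T\le\frac1{16}$. Choose orthonormal vectors $e_1,\dots,e_T$ uniformly at random. Write $\ell_0(x)=1$ and $\ell_k(x)=e_k^Tx$ for $k\ge1$. For $1\le m\le T$ and $i\in\{0,1\}$, define the convex functions

$$\Phi_m(x)=\min_{\xi\in\mathbf R^m}\Big\{\Big(1+\Big\|x-\sum_{k\le m}\xi_ke_k\Big\|^2\Big)^{1/2}+\tau\|\xi\|_1\Big\},$$

$$h_{i,m}(x)=\max\Big\{\Phi_m(x),\ \max_{1\le k\le m,\ k\equiv i\ (\mathrm{mod}\ 2)}\frac{\ell_{k-1}(x)-\ell_k(x)}{2\tau}\Big\}+\tau\|x\|^2.$$

Let $h_i=h_{i,T}$, and let $x^\circ$ minimize $h_0+h_1$. The function $\Phi_m$ is $1$-Lipschitz, the function $h_i-\tau\|\cdot\|^2$ is convex and $\frac1\tau$-Lipschitz, and

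$$1\le h_i(x)\le\tfrac1\tau(1+\|x\|^2).$$

**Lemma 4.1** *Let $1\le m<T$ and $m\equiv i\pmod 2$. Denote by $x^\perp$ the component of $x$ orthogonal to $e_1,\dots,e_m$, and suppose that*

$$|\ell_k(x)|<\tau\sqrt{1+\|x^\perp\|^2}\quad\text{for all }k>m.\tag{19}$$

*Then $h_i=h_{i,m}$ near $x$, and $\|x-x^\circ\|>\frac14$.*

*Proof* Let $\xi$ attain $\Phi_m(x)$, and put $v=x-\sum_{k\le m}\xi_ke_k$. For $k>m$, we have $|e_k^Tv|=|\ell_k(x)|<\tau\sqrt{1+\|v\|^2}$. Thus $\xi$, extended by zeros, satisfies the optimality conditions for $\Phi_T(x)$, and

$$\Phi_T(x)=\Phi_m(x)\ge\sqrt{1+\|x^\perp\|^2}.$$

The affine terms omitted from $h_{i,m}$ have $k\ge m+2$. By (19), they are smaller than $\Phi_m(x)$. Since (19) is an open condition, the first claim follows.

At the point $e_1+\dots+e_T$, we have $h_0+h_1\le2(1+2\tau T)\le\frac94$. Hence $h_0(x^\circ)$ and $h_1(x^\circ)$ are at most $\frac54$. It follows that

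$$\Phi_T(x^\circ)\le\tfrac54,\qquad\ell_T(x^\circ)\ge1-\tfrac52\tau T>\tfrac12.$$

If $\|x-x^\circ\|\le\frac14$, then (19) gives $\frac14<\ell_T(x)<\tau\Phi_T(x)\le\frac32\tau$, a contradiction. □

We define random pairs $(f_0,f_1)$ of depth $\nu$ recursively. A pair of depth one is $(h_0,h_1)$. For larger $\nu$, take $(h_0,h_1)$ and an independent pair $(\varphi_0,\varphi_1)$ of depth $\nu-1$. Let $\lambda_i$ be affine minorants of $h_i$ that are exact at $x^\circ$ and have opposite slopes, chosen of least norm. With $\rho=n^{-3}$, put

$$f_i(x)=\max\Big\{h_i(x),\ \lambda_i(x)+\frac\tau{32}+\frac{\tau\rho^2}{4n}\,\varphi_i\Big(\frac{x-x^\circ}\rho\Big)\Big\}.\tag{20}$$

**Lemma 4.2** *A pair of depth $\nu$ has the following properties.*

1. *We have $0\le f_i(x)\le n(1+\|x\|^2)$, and $f_i$ is strongly convex with modulus $n^{-2\nu}$.*
2. *We have $f_i(x)=h_i(x)$ whenever $\|x-x^\circ\|\ge\frac14$.*
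3. *The minimizer $x^*$ of $f_0+f_1$ satisfies $\|x^*\|\le n$. If $\nu>1$, then $(x^*-x^\circ)/\rho$ minimizes $\varphi_0+\varphi_1$.*

*Proof* We use induction. The case $\nu=1$ follows from the bounds on $h_i$ and from $\tau\|x^\circ\|^2\le\frac14$.

Let $\nu>1$ and $d=\|x-x^\circ\|$. We have

$$\tau d^2\le h_i(x)-\lambda_i(x)\le\frac{2d}\tau+\tau d^2.$$

The second entry in (20) exceeds $\lambda_i(x)$ by an amount between $\frac\tau{32}$ and $\frac\tau{32}+\frac\tau4(\rho^2+d^2)$. It is therefore below $h_i$ when $d\ge\frac14$, and it never exceeds $h_i+\frac\tau{16}$. Its modulus of strong convexity is $\frac\tau{4n}\ge n^{-2}$ times that of $\varphi_i$. This proves the first two properties.

If $d\le2n\rho$, then $2d/\tau+\tau d^2<\tau/32$, so the second entry is the larger one. On this ball, $f_0+f_1$ is a rescaled copy of $\varphi_0+\varphi_1$ plus a constant. The minimizer of this copy lies in the interior of the ball, and by convexity it minimizes $f_0+f_1$. Its norm is at most $\|x^\circ\|+n\rho\le n$. □

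**Theorem 4.1** *For every $\kappa\ge1$ there is $c_\kappa>0$ such that the following holds for all sufficiently large $n$. Let $q\le n^\kappa$ and $15\log n\le\log(R/\epsilon)\le n^\kappa$. Suppose that a randomized method finds an $\epsilon$-solution with probability at least $\frac12$ whenever $F$ and $G$ are subdifferentials of finite convex functions and Assumption 2 holds. Then, in the worst case, it uses at least*

$$c_\kappa\,\frac{\sqrt n\,\log(R/\epsilon)}{\log^{3/2}n}$$

*rounds.*

*Proof* Rescaling $x$ and $z$ by a common factor, we may assume $R=n^3$. Put $\nu=\lfloor\log(R/\epsilon)/(15\log n)\rfloor$, so that $\epsilon\le n^{-8\nu-4}$. Let $F=\partial f_0$ and $G=\partial f_1$ for a random pair of depth $\nu$.

By the growth bound in Lemma 4.2, every subgradient of $f_i$ at $x$ has norm at most $4n(1+\|x\|)$. To see this, apply the subgradient inequality to a step of length $1+\|x\|$. In particular, Assumption 2 holds.

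We first show that an $\epsilon$-solution $(x,z)$ locates $x^*$. Choose $(x_i,z_i)$ in the graph of $\partial f_i$ within distance $\epsilon$ of $(x,(-1)^iz)$, and put $d=\|x_0-x^*\|$. Strong convexity gives

$$\begin{aligned}n^{-2\nu}d^2&\le(z_0-z^*)^T(x_0-x^*)+(z_1+z^*)^T(x_1-x^*)\\ &=(z_0+z_1)^T(x_1-x^*)+(z_0-z^*)^T(x_0-x_1)\\ &\le2\epsilon n^3(1+d).\end{aligned}$$

Hence $d\le n^{-3\nu}$, and

$$\|x-x^*\|<\tfrac14\rho^{\nu-1}.\tag{21}$$

Number the levels of the construction $1,\dots,\nu$ from the outside. Let $\pi_j(x)$ be the argument at which level $j$ is evaluated. The affine map $\pi_j$ depends only on the earlier levels. Define $f_i^{j,m}$ by deleting the levels after $j$ and replacing the function $h_i$ of level $j$ by $h_{i,m}$. By Lemmas 4.1 and 4.2, we have $f_i=f_i^{j,m}$ near any point $X$ such that $\pi_j(X)$ satisfies (19) at level $j$, provided that $m\equiv i\pmod2$.

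Consider a method with at most $\nu L$ rounds, and define a *reference run* as follows. In round $(j-1)L+l$, where $1\le l\le L$, a query to $\partial f_i$ is answered using $f_i^{j,m}$ with $m=2l-i$.

Such an answer $X$ depends only on the random choices of the method, the levels before $j$, and the first $m$ vectors of level $j$. Conditionally on these data, each later vector of level $j$ is uniform on the unit sphere of a subspace of dimension $n-m\ge n/2$. For a uniform unit vector in $\mathbf R^s$, a fixed coordinate exceeds $\tau$ in absolute value with probability at most $2e^{-s\tau^2/2}$ [3]. Thus $\pi_j(X)$ violates (19) with probability at most

$$2Te^{-n\tau^2/4}=2Tn^{-2\kappa-3}.$$

The same estimate applies to the output $x$ of the reference run, with $j=\nu$ and $m=2L$. There are at most $2q\nu L+1$ points to consider. Therefore all of them satisfy (19) with probability at least $1-6/n$.

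In that event, each reference answer also solves the true resolvent equation. By uniqueness and induction on the rounds, the true run coincides with the reference run. Lemmas 4.1 and 4.2 then give $\|x-x^*\|>\frac14\rho^{\nu-1}$ for its output, so (21) fails.

The success probability, averaged over the random instance, is thus at most $6/n<\frac12$. Hence more than $\nu L$ rounds are necessary. Since $\nu\ge\log(R/\epsilon)/(30\log n)$ and $L\ge1/(64\tau)$, the theorem follows. □

These instances can also be written in the form $(P)$, by minimizing $f_0(x)+f_1(x')$ subject to $x=x'$. The lower bound therefore already applies to LCCO with two separately accessed blocks.

## 5 Conclusion

Given variable-metric resolvents and a bound $R$ on a solution, monotonicity alone yields the short-step bound $O(\sqrt n\log\frac{2R}\epsilon)$. A Gaussian centering condition replaces the barrier, and the improved Poincaré inequality replaces self-concordance. For polynomial batch sizes and in the accuracy range of Theorem 4.1, the number of rounds is optimal up to a factor $O(\log^{3/2}n)$.

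The constants have not been optimized, and we make no claim about practical performance. We leave open whether much smaller batches suffice, and whether the same number of rounds is attainable for general monotone operators using only resolvents in a fixed metric.
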